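# The Trade-Off Between Inner and Outer Conditioning in Augmentation Preconditioners for Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrix of an augmentation preconditioner controls two condition numbers: κ_out, that of the preconditioned saddle point matrix, and κ_in, that of the preconditioned augmented block. We determine how small the two can be made together when the inner preconditioner is an additive subspace correction on fixed subspaces, such as Jacobi or additive Schwarz.

On the central path of a linear program, with barrier parameter μ and diagonal weights, the optimal trade-off is κ_out κ_in^ℓ ≍ μ⁻² for a computable integer ℓ, unless both numbers can be kept bounded. Explicit, geometrically graded weights attain it. For Jacobi, ℓ is the least number of nonzero entries that must be changed to raise the rank of the columns in the optimal support, and every positive integer occurs.

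For convex quadratic programs with a positive definite (1,1) block, we determine the least product κ_out κ_in at every iterate, for block diagonal and banded weights as well. All estimates hold up to constants that depend on the problem but not on the iterate.

## 1 Introduction

Consider the convex quadratic program (QP)

$$\min_x\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad Cx\ge d,$$

where $A$ is $m\times n$ and has rank $m<n$. A primal-dual interior point method solves a sequence of systems with the matrix

$$\mathcal A=\begin{pmatrix}G&A^T\\A&0\end{pmatrix},\qquad G=H+C^T\Theta C .$$

Here $\Theta=\operatorname{diag}(z_k/s_k)$ holds the ratios of multipliers to slacks. For a linear program (LP) in standard form, $G=D$ is diagonal. We assume throughout that $G\succ0$.

Building on work of Greif and Schötzau [7], Rees and Greif [11] precondition $\mathcal A$ by

$$\mathcal M=\begin{pmatrix}M&0\\0&W\end{pmatrix},\qquad M=G+A^TW^{-1}A,\qquad W\succ0. \tag{1}$$

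With a fixed weight $W=\gamma I$ they observe a hump in the MINRES counts at intermediate LP steps, and they flatten it by taking $1/\gamma=\max(D)$. Every MINRES step, however, requires an inner solve with $M$. Does a good weight remove the ill-conditioning, or only move it to the inner iteration?

We show that the answer can lie strictly between these possibilities. Take an LP in which neither the primal nor the dual solution is unique and $A$ has no zero column, and precondition $M$ by Jacobi. A scalar weight then only moves the ill-conditioning: the product of the two condition numbers is at least of order $\mu^{-2}$ on the central path. The best diagonal weight reduces this product to $\mu^{-2/\ell}$, where $\ell\in\{1,2,\dots,\infty\}$ is a combinatorial invariant of the optimal columns.

The outer spectrum of augmentation preconditioners is analyzed in [6, 7, 11]. The tension between the two levels is familiar for scalar weights; see Golub and Greif [5]. Bradley and Greif [3] study partial augmentation and select rows by structural rank. Zhao [15] gives an example in which matrix-valued augmentation improves on scalar augmentation. The basis preconditioner analyzed in [10] is uniformly well conditioned, but it factors a basis that changes with the iterate.

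The closest results concern the inner problem alone. Schöberl [12] and Lee, Wu, Xu and Zikatanov [9] showed that subspace correction is robust in a penalty parameter if the subspaces decompose the kernel of the penalty. Bhattacharjee [2] recently proved that robustness for all values of several penalties is equivalent to decomposing every joint kernel. He also proved that when a group of penalties grows at a common rate, the condition number is either bounded or linear in that rate. We use the kernel decomposition idea and the nested kernels of these works. In our problem the penalties are chosen, subject to the needs of the outer iteration. This produces the intermediate powers that cannot occur at a common rate, and we determine them exactly.

Roots of ratios also arise in optimal matrix scaling, through Bauer's spectral radius formula [1]. The subspace sequence that defines $\ell$ is a relative of the Wong sequences of Ivanyos, Karpinski, Qiao and Santha [8].

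Section 2 proves the trade-off for LP and the formula for QP. Section 3 identifies $\ell$ and discusses scalar weights and dense rows. Section 4 gives examples, and Section 5 concludes.

## 2 The Trade-Off

Put $S=AG^{-1}A^T$ and $T=AM^{-1}A^T$. The Woodbury formula gives

$$T^{-1}=S^{-1}+W^{-1}. \tag{2}$$

The vectors $(x,W^{-1}Ax)$ are eigenvectors of $\mathcal M^{-1}\mathcal A$ with eigenvalue $1$. If $Ty=\lambda Wy$, then $0<\lambda<1$ and $(M^{-1}A^Ty,-y)$ is an eigenvector with eigenvalue $-\lambda$. The ratio of the extreme eigenvalue moduli is therefore

$$\kappa_{\rm out}=\frac1{\lambda_{\min}(W^{-1}T)}=1+\lambda_{\max}(S^{-1}W). \tag{3}$$

The inner iteration uses an approximate inverse $B\succ0$ of $M$. We set $\kappa_{\rm in}=\kappa(BM)$, where $\kappa$ denotes the ratio of the extreme eigenvalues. Up to logarithms, the usual bound on the total number of inner steps is proportional to $\sqrt{\kappa_{\rm out}\kappa_{\rm in}}$.

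### 2.1 Admissible Weights and Inner Preconditioners

Fix a finite family $\mathcal X$ of subspaces spanning $\mathbb R^n$, and a finite family $\mathcal Y$ spanning $\mathbb R^m$. Let $\operatorname{cone}(\mathcal X)$ consist of all sums of matrices $vv^T$ in which each $v$ lies in some member of $\mathcal X$. Positive definite matrices $B\in\operatorname{cone}(\mathcal X)$ and $W\in\operatorname{cone}(\mathcal Y)$ are called *admissible*.

The coordinate axes give the diagonal matrices. Disjoint groups of coordinates give block diagonal matrices, and sliding windows give banded ones. General families give additive Schwarz preconditioners, with overlap, fixed coarse spaces and arbitrary positive definite local solvers.

For a subspace $U\subseteq\mathbb R^n$ let

$$U^\circ=\sum_{X\in\mathcal X}(U\cap X),$$

and call $U$ *split* if $U^\circ=U$. Every subspace $U^\circ$ is split. In $\mathbb R^m$ we use the same notation with $\mathcal Y$. Writing $A^{-1}Y$ for the preimage of $Y$, define

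$$\Phi(U)=\Big(U\cap A^{-1}\big((AU)^\circ\big)\Big)^\circ .$$

The map $\Phi$ preserves inclusions, and it satisfies $\Phi(U)\subseteq U$ and $\Phi(\mathbb R^n)=\mathbb R^n$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the problem, on the two families and on the constants in our hypotheses. They never depend on the iterate, on $W$ or on $B$. For matrices they refer to the semidefinite order. We write $\Pi_U$ for the orthogonal projector onto $U$ and put $\Pi_U^\perp=I-\Pi_U$. We repeatedly use the fact that, for fixed positive semidefinite matrices,

$$\ker P\subseteq\ker P'\quad\Longrightarrow\quad P'\lesssim P. \tag{4}$$

The lower bounds rest on the quantity $|Q|_U=\operatorname{tr}(\Pi_U^\perp Q)$, which measures the part of $Q\succeq0$ lying outside $U$.

**Lemma 1.** *Fix subspaces $U,U'\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$, and let $Q\succeq0$.*

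*(a) We have*
$$|Q|_{U\cap U'}\lesssim|Q|_U+|Q|_{U'},\qquad |AQA^T|_{AU}\lesssim|Q|_U,\qquad |Q|_{A^{-1}Y}\lesssim|AQA^T|_Y.$$

*(b) If $Q\succ0$ and $B$ is admissible, then $|Q|_{U^\circ}\lesssim\kappa(BQ^{-1})\,|Q|_U$. The analogous statement holds in $\mathbb R^m$.*

*(c) Let $Q\succ0$. If $Q^{-1}\succeq\theta\,\Pi_U^\perp$ with $\theta>0$, then $|Q|_U\le n/\theta$. For every $z\ne0$ we have $|Q|_U\ge\operatorname{dist}(z,U)^2/(z^TQ^{-1}z)$.*

*Proof.* By additivity it suffices to prove (a) for $Q=vv^T$. Each inequality then compares two fixed quadratic forms in $v$ and follows from (4).

On a subspace $X\in\mathcal X$, the form $\operatorname{dist}(v,U^\circ)^2$ vanishes wherever $\operatorname{dist}(v,U)^2$ does. Hence $|B|_{U^\circ}\lesssim|B|_U$. Scaling $B$ so that $B\preceq Q\preceq\kappa(BQ^{-1})B$ gives (b).

For (c), we have $\theta|Q|_U\le\operatorname{tr}(Q^{-1}Q)=n$. The Cauchy–Schwarz inequality gives

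$$Q\succeq zz^T/(z^TQ^{-1}z), \tag{5}$$

which implies the last assertion. □

For $Q\succ0$ and admissible $B$, parts (a) and (b) combine to give

$$|Q|_{\Phi(U)}\lesssim\kappa(BQ^{-1})\Big(|Q|_U+|AQA^T|_{(AU)^\circ}\Big). \tag{6}$$

For the upper bounds, call a nondecreasing family of subspaces $E(\sigma)$, $\sigma>0$, a *filtration* if it is zero for small $\sigma$ and the whole space for large $\sigma$. Associate with it the matrix

$$[E]=\int_0^\infty\Pi^\perp_{E(\sigma)}\,d\sigma,\qquad\text{so that}\qquad [E]^{-1}=\int_0^\infty\Pi_{E(\sigma)}\,\frac{d\sigma}{\sigma^2}.$$

To verify the second formula, take an orthonormal basis adapted to the filtration. A basis vector that enters at $\sigma_i$ is an eigenvector of both integrals, with eigenvalues $\sigma_i$ and $1/\sigma_i$. If $E(\sigma)\subseteq E'(a\sigma)$ for all $\sigma$, a change of variable shows that $[E']\preceq a[E]$.

**Lemma 2.** *Let $V(\cdot)$, $U(\cdot)$ be filtrations of $\mathbb R^n$ and $Y(\cdot)$ a filtration of $\mathbb R^m$, all with values in a fixed finite collection of subspaces. Suppose that $G\asymp[V]$, that all $U(\sigma)$ and $Y(\sigma)$ are split, and that for some $\alpha,\beta\ge1$ and all $\sigma$,*

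$$Y(\sigma)\subseteq AV(\alpha\sigma),\qquad U(\sigma)\subseteq V(\sigma)\cap A^{-1}Y(\sigma)\subseteq U(\beta\sigma). \tag{7}$$

*Then the matrices*

$$W=\sum_{X\in\mathcal Y}\int_0^\infty\Pi_{Y(\sigma)\cap X}\frac{d\sigma}{\sigma^2},\qquad B=\sum_{X\in\mathcal X}\int_0^\infty\Pi_{U(\sigma)\cap X}\frac{d\sigma}{\sigma^2}$$

*are admissible and give $\kappa_{\rm out}\lesssim\alpha$ and $\kappa_{\rm in}\lesssim\beta$.*

*Proof.* We apply (4) under the integrals. The constants are uniform because only finitely many subspaces occur. Since the subspaces are split, $W\asymp[Y]^{-1}$ and $B\asymp[U]^{-1}$, and both matrices are admissible. Similarly,

$$S\asymp A[V]^{-1}A^T\asymp[AV]^{-1},\qquad M\asymp[V]+A^T[Y]A\asymp[V\cap A^{-1}Y].$$

The first inclusion in (7) gives $W\lesssim\alpha S$, so $\kappa_{\rm out}\lesssim\alpha$ by (3). The other two give $[U]/\beta\preceq[V\cap A^{-1}Y]\preceq[U]$, so $\kappa_{\rm in}\lesssim\beta$. □

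The matrix $B$ need not be constructed. Let the columns of $R_X$ be a basis of $X$, and consider the standard preconditioner

$$B_0=\sum_{X\in\mathcal X}R_X(R_X^TMR_X)^{-1}R_X^T .$$

Its term for $X$ is the largest positive semidefinite matrix that has range in $X$ and is bounded by $M^{-1}$. Thus every admissible $B\preceq M^{-1}$ satisfies $B\preceq B_0\preceq|\mathcal X|M^{-1}$. All our upper bounds therefore hold for $B_0$. In the diagonal case $B_0$ is Jacobi, and this observation is due to van der Sluis [13].

### 2.2 Linear Programs and Diagonal Weights

Suppose that the LP iterates converge to a strictly complementary solution $(x^*,z^*)$ and that $x_jz_j\asymp\mu$, with $0<\mu\le1$. This holds on the central path of every LP with strictly feasible primal and dual points [14]. Let $J$ be the support of $x^*$ and let $V=\operatorname{span}\{e_j:j\in J\}$. Then

$$G\asymp\mu\,\Pi_V+\mu^{-1}\Pi_V^\perp . \tag{8}$$

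In this subsection $\mathcal Y$ consists of the coordinate axes, so $W=\operatorname{diag}(w_i)$. We assume that each coordinate vector lies in a member of $\mathcal X$, as it does for Jacobi and Schwarz methods. Then $V$ is split.

Let $K=V\cap\ker A$, the direction space of the primal optimal face, and put

$$U_0=V,\qquad Y_r=(AU_{r-1})^\circ,\qquad U_r=\Phi(U_{r-1})\qquad(r\ge1).$$

Define the *depth of the problem* and the *depth of row $i$* by

$$\ell=\min\{r\ge1:K\not\subseteq U_r\},\qquad h_i=\min\{r\ge1:e_i\notin Y_r\},$$

with $\min\emptyset=\infty$. The sequence $U_r$ decreases and becomes stationary within $n$ steps. Given $J$, the depths are therefore found by rank computations.

**Theorem 1.** *In this setting, suppose first that $\ell<\infty$. Every diagonal $W\succ0$ and every admissible $B$ satisfy*

$$\kappa_{\rm out}\,\kappa_{\rm in}^{\,\ell}\gtrsim\mu^{-2}. \tag{9}$$

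*Conversely, let $\alpha,\beta\ge1$ satisfy $\alpha\beta^\ell=\mu^{-2}$. Then the weights*

$$1/w_i=\mu\,\beta^{\max\{0,\ \ell+1-h_i\}}, \tag{10}$$

*with $B=B_0$, give $\kappa_{\rm out}\lesssim\alpha$ and $\kappa_{\rm in}\lesssim\beta$. In particular, the least product $\kappa_{\rm out}\kappa_{\rm in}$ is of exact order $\mu^{-2/\ell}$.*

*If $\ell=\infty$, there are diagonal weights for which both condition numbers are bounded.*

*Proof.* Replacing $(G,W,B)$ by $(G/\mu,\mu W,\mu B)$ changes neither condition number. With $\rho=\mu^{-2}$ we may thus assume that $G\asymp\Pi_V+\rho\Pi_V^\perp$. Then $S\asymp A\Pi_VA^T+AA^T/\rho$, and so

$$S^{-1}\asymp\Pi_{AV}+\rho\,\Pi_{AV}^\perp .$$

*Lower bound.* Write $\alpha=\kappa_{\rm out}$, $\beta=\kappa_{\rm in}$ and $Q=M^{-1}$. By (3), $S^{-1}\preceq\alpha W^{-1}$. If $e_i\notin AV$, then $(S^{-1})_{ii}\gtrsim\rho$. Hence

$$w_i\lesssim\alpha/\rho\qquad\text{whenever }e_i\notin AV. \tag{11}$$

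Let $\hat W=(I+W^{-1})^{-1}$, which is diagonal. We claim that

$$T\lesssim\hat W\lesssim T+(\alpha/\rho)I. \tag{12}$$

The first inequality follows from (2) and $S^{-1}\gtrsim I$. If $e_i\in AV$, then $(T^{-1})_{ii}\lesssim1+1/w_i$, and (5) gives $\hat w_ie_ie_i^T\lesssim T$. For the other indices, $\hat w_i\le w_i\lesssim\alpha/\rho$. Summing over $i$ proves the second inequality.

Now apply Lemma 1(b) in $\mathbb R^m$ with both matrices equal to $\hat W$. For any fixed subspace $U$, (12) and Lemma 1(a) yield

$$|T|_{(AU)^\circ}\lesssim|\hat W|_{(AU)^\circ}\lesssim|\hat W|_{AU}\lesssim|T|_{AU}+\alpha/\rho\lesssim|Q|_U+\alpha/\rho .$$

By (6), it follows that

$$|Q|_{U_r}\lesssim\beta\big(|Q|_{U_{r-1}}+\alpha/\rho\big).$$

Since $M\succeq G$, Lemma 1(c) gives $|Q|_{U_0}\lesssim1/\rho$. Therefore $|Q|_{U_\ell}\lesssim\alpha\beta^\ell/\rho$.

Fix $z\in K\setminus U_\ell$. Then $z^TMz=z^TGz\lesssim1$, so Lemma 1(c) gives $|Q|_{U_\ell}\gtrsim1$. This proves (9).

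*Upper bound.* Let $V(\sigma)$ be $0$ on $(0,1)$, $V$ on $[1,\rho)$, and $\mathbb R^n$ on $[\rho,\infty)$. Then $G\asymp[V]$. Define split filtrations by

$$\big(U(\sigma),Y(\sigma)\big)=\begin{cases}(0,0),&\sigma<1,\\ (U_r,Y_r),&\beta^{\ell-r}\le\sigma<\beta^{\ell-r+1},\quad 1\le r\le\ell,\\ (V(\sigma),\mathbb R^m),&\sigma\ge\beta^\ell .\end{cases}$$

Conditions (7) are trivial in the first range. They hold in the last range because $\alpha\sigma\ge\rho$ there. In the middle range, $V(\sigma)=V$ and $Y_r\subseteq AU_{r-1}\subseteq AV$. Since $K\subseteq U_{r-1}$ for $r\le\ell$,

$$U_r\subseteq V\cap A^{-1}Y_r\subseteq U_{r-1}+K=U_{r-1}\subseteq U(\beta\sigma).$$

Thus Lemma 2 applies. The vector $e_i$ enters $Y(\cdot)$ at $\sigma=\beta^{\max\{0,\ell+1-h_i\}}$, which gives (10) once the scaling is undone. The assertion about the product follows by taking $\alpha=1$ and noting that $(\kappa_{\rm out}\kappa_{\rm in})^\ell\ge\kappa_{\rm out}\kappa_{\rm in}^\ell$.

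If $\ell=\infty$, use the stationary pair $(U_\infty,Y_\infty)$ on $[1,\rho)$, the zero spaces below this interval, and the whole spaces above it. Since $K\subseteq U_\infty$, the same inclusions give (7) with $\alpha=\beta=1$. □

For $\ell>1$ the trade-off is asymmetric. Removing a factor from $\kappa_{\rm out}$ costs only its $\ell$th root in $\kappa_{\rm in}$.

### 2.3 Quadratic Programs and General Weights

We now allow arbitrary families $\mathcal X,\mathcal Y$ and arbitrary iterates. Write

$$G=\sum_{k=1}^N\theta_kG_k,\qquad 0<\theta_1\le\dots\le\theta_N,$$

where the $G_k\succeq0$ are fixed and have a positive definite sum. For a QP they are $H$, with coefficient $1$, and the outer products of the rows of $C$. The ordering depends on the iterate, but only finitely many orderings exist.

Let $V_k=\bigcap_{j\ge k}\ker G_j$, so that $V_1=0$ and $V_{N+1}=\mathbb R^n$. For lists of indices in $\{1,\dots,N\}$ define

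$$\Psi(\,)=\mathbb R^n,\qquad\Psi(k_1,\dots,k_r)=\Phi\big(V_{k_1}\cap\Psi(k_2,\dots,k_r)\big).$$

Call $(j;k_1,\dots,k_r)$, with $1\le j\le N$ and $1\le r\le n$, an *obstruction* if

$$V_{j+1}\cap\ker A\not\subseteq\Psi(k_1,\dots,k_r).$$

Its *value* is $\min_{1\le i\le r}(\theta_{k_i}/\theta_j)^{1/i}$. Let $\tau$ be the maximum of $1$ and the values of all obstructions.

**Theorem 2.** *Uniformly over all positive $\theta_1,\dots,\theta_N$,*

$$\inf_{W,B\ \rm admissible}\kappa_{\rm out}\kappa_{\rm in}\asymp\tau,$$

*and this order is attained with $\kappa_{\rm out}\lesssim1$. Moreover, let $\bar W\succeq0$ be arbitrary and put $\bar M=G+A^T\bar WA$. Then all admissible $W,B$ satisfy*

$$\kappa(W^{-1}A\bar M^{-1}A^T)\,\kappa(B\bar M)\gtrsim\tau, \tag{13}$$

*with a constant independent of $\bar W$.*

*Proof. Lower bound.* By (3), $\kappa(W^{-1}T)\le\kappa_{\rm out}$, so it suffices to prove (13). Denote its left side by $t$ and put $Q=\bar M^{-1}$. Lemma 1(b) in $\mathbb R^m$, followed by Lemma 1(a), gives

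$$|AQA^T|_{(AU)^\circ}\lesssim\kappa(W^{-1}AQA^T)\,|Q|_U .$$

Hence $|Q|_{\Phi(U)}\lesssim t|Q|_U$ by (6). Also $\bar M\succeq\theta_k\sum_{j\ge k}G_j\gtrsim\theta_k\Pi_{V_k}^\perp$, so $|Q|_{V_k}\lesssim1/\theta_k$. Induction on $r$ gives

$$|Q|_{\Psi(k_1,\dots,k_r)}\lesssim\sum_{i=1}^r t^i/\theta_{k_i}.$$

Given an obstruction, fix $z\in V_{j+1}\cap\ker A$ outside $\Psi(k_1,\dots,k_r)$. Then $z^T\bar Mz\lesssim\theta_j$, so the left side is $\gtrsim1/\theta_j$ by Lemma 1(c). Consequently $t^i\gtrsim\theta_{k_i}/\theta_j$ for some $i$. There are finitely many obstructions and $t\ge1$, so $t\gtrsim\tau$.

*Upper bound.* Put $t=2\tau$ and $V(\sigma)=\bigcap_{\theta_k>\sigma}\ker G_k$. Then

$$G=\int_0^\infty\sum_{\theta_k>\sigma}G_k\,d\sigma\asymp[V].$$

Set $U(\sigma)=\mathbb R^n$ for $\sigma\ge\theta_N$, and define

$$U(\sigma)=\Phi\big(V(\sigma)\cap U(t\sigma)\big),\qquad Y(\sigma)=\Big(A\big(V(\sigma)\cap U(t\sigma)\big)\Big)^\circ .$$

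The recursion terminates because $t>1$, and it agrees with the initial values because $\Phi(\mathbb R^n)=\mathbb R^n$. All the operations preserve inclusions, so $U(\cdot)$ and $Y(\cdot)$ are split filtrations.

Unrolling the recursion gives

$$U(t\sigma)=\Psi(k_1,\dots,k_r)\qquad\text{with }\theta_{k_i}>t^i\sigma\text{ for all }i. \tag{14}$$

As $\Psi$ is evaluated from the inside out, the subspaces decrease. Delete each index at which the subspace does not change. The result is unaffected, and the surviving indices move to positions no later than before. Thus (14) holds with $r\le n$. In particular, the filtrations take their values in a fixed finite collection.

We claim that

$$V(\sigma)\cap\ker A\subseteq U(t\sigma). \tag{15}$$

If not, then $V(\sigma)\ne0$, so $V(\sigma)=V_{j+1}$ for some $j$ with $\theta_j\le\sigma$. Also $r\ge1$ in (14). Then $(j;k_1,\dots,k_r)$ is an obstruction of value greater than $t>\tau$, a contradiction.

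It remains to check (7) with $\alpha=1$ and $\beta=t$. The first two inclusions hold by definition. For the third, let $x\in V(\sigma)$ and $Ax\in Y(\sigma)$. There is an $x'\in V(\sigma)\cap U(t\sigma)$ with $Ax'=Ax$. By (15), $x-x'\in U(t\sigma)$, so $x\in U(t\sigma)$. Lemma 2 completes the proof. □

Thus flattening the hump is always compatible with minimizing the product, provided the weight is chosen appropriately within its class. The formula also restricts the possible growth rates.

**Corollary 1.** *Suppose that each $\theta_k$ is of exact order $\mu$, $1$ or $\mu^{-1}$ as $\mu\to0$. Then the least product $\kappa_{\rm out}\kappa_{\rm in}$ is either bounded or of exact order $\mu^{-2/q}$ for an integer $1\le q\le2n$.*

*Proof.* Replacing each $\theta_k$ by the corresponding power of $\mu$ changes $G$, $S$ and $M$ by bounded factors, uniformly in $W$. Every obstruction value exceeding $1$ is then $\mu^{-1/i}$ or $\mu^{-2/i}$ with $i\le n$. □

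The hypothesis holds whenever the QP iterates converge to a strictly complementary solution with $s_kz_k\asymp\mu$.

## 3 Practical Considerations

### 3.1 The Depth and the Choice of Weights

We return to the setting of Section 2.2. For the Jacobi preconditioner, the depth can be described directly in terms of the submatrix $F=A_J$ of optimal columns. The argument is of augmenting path type, in the spirit of maximum rank completion [4, 8].

**Theorem 3.** *Let both $\mathcal X$ and $\mathcal Y$ consist of the coordinate axes. Then $\ell$ is the least number of nonzero entries of $F$ that must be changed to increase its rank, and $\ell=\infty$ if no such change exists.*

*Proof.* Identify $V$ with $\mathbb R^J$, so that $K=\ker F$. Give column $j$ the depth $\min\{h_i:F_{ij}\ne0\}$. By induction, $Y_r$ and $U_r$ are spanned by the coordinate vectors of the rows and columns, respectively, whose depth exceeds $r$.

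Let $\Delta$ have $s<\ell$ nonzeros, all within the pattern of $F$. Some $r\in\{1,\dots,s+1\}$ is not the depth of any nonzero row of $\Delta$. Columns of depth at least $r$ meet only rows of depth at least $r$, so

$$\Delta U_{r-1}\subseteq Y_r\subseteq FU_{r-1}.$$

Thus $F+\Delta$ maps $U_{r-1}$ into $FU_{r-1}$. Since $r\le\ell$, we have $K\subseteq U_{r-1}$, and so $\dim FU_{r-1}=\dim U_{r-1}-\dim K$. The nullity of $F+\Delta$ is therefore at least $\dim K$, and the rank has not increased.

Now let $\ell<\infty$ and choose $x_\ell\in K\setminus U_\ell$. For $r=\ell,\dots,1$, given $x_r\in U_{r-1}\setminus U_r$, proceed as follows.

- Choose a column $j_r$ of depth $r$ with $(x_r)_{j_r}\ne0$.
- Choose a row $i_r$ of depth $r$ with $F_{i_rj_r}\ne0$.
- If $r\ge2$, then $e_{i_r}\in FU_{r-2}\setminus FU_{r-1}$. Choose $x_{r-1}\in U_{r-2}\setminus U_{r-1}$ with $Fx_{r-1}=e_{i_r}$.

Note that $e_{i_1}$ is not in the range of $F$, and that $(x_r)_{j_s}=0$ for $s<r$.

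Put $\Delta=\sum_{r=1}^\ell e_{i_r}e_{j_r}^T$. Suppose that $(F+\Delta)x=0$, and write $\xi_r=x_{j_r}$. Then

$$F\Big(x+\sum_{r=2}^\ell\xi_rx_{r-1}\Big)=-\xi_1e_{i_1}.$$

Hence $\xi_1=0$, and the vector in parentheses lies in $K\subseteq U_{\ell-1}$. Its coordinate $j_s$ vanishes for $s<\ell$, which means that

$$\xi_s+\sum_{r=2}^{s+1}\xi_r\,(x_{r-1})_{j_s}=0 .$$

The coefficient of $\xi_{s+1}$ is nonzero, so induction shows that every $\xi_r$ vanishes. Thus $\ker(F+\Delta)\subseteq\{x\in K:x_{j_\ell}=0\}$. This subspace of $K$ does not contain $x_\ell$, so the rank has increased. □

In particular, $\ell$ is finite exactly when the rank of $F$ is less than its structural rank.

For comparison we record what scalar weights achieve. This is the linear growth known from [2, 9], expressed in our setting.

**Proposition 1.** *In the setting of Section 2.2, let $W=\gamma I$ and suppose that $K$ is not split. If $AV\ne\mathbb R^m$, then $\kappa_{\rm out}\kappa_{\rm in}\gtrsim\mu^{-2}$ for every $\gamma>0$. If $V\ne\mathbb R^n$ and $1/\gamma=\max(D)$, then $\kappa_{\rm out}\lesssim1$ and $\kappa_{\rm in}\gtrsim\mu^{-2}$.*

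*Proof.* Use the scaling in the proof of Theorem 1. By (4), $M\gtrsim\min\{\rho,1/\gamma\}\Pi_K^\perp$. Lemma 1, with a fixed $z\in K\setminus K^\circ$, gives

$$1\lesssim|M^{-1}|_{K^\circ}\lesssim\kappa_{\rm in}|M^{-1}|_K\lesssim\kappa_{\rm in}\max\{1/\rho,\gamma\}.$$

In the first case, $\gamma\lesssim\kappa_{\rm out}/\rho$ by (11). In the second, $\gamma\asymp1/\rho$, and $S\gtrsim I/\rho$ bounds $\kappa_{\rm out}$. □

For Jacobi, if $A$ has no zero column, $K$ fails to be split exactly when the primal solution is not unique. The condition $AV\ne\mathbb R^m$ says that the dual solution is not unique.

With $\alpha=1$, the weights (10) agree in order with the rule $1/\gamma=\max(D)$ on the rows of depth one. At each further depth they lower the penalty $1/w_i$ by a factor $\mu^{2/\ell}$, until it reaches $\mu$.

### 3.2 Omitting Dense Rows

Rees and Greif avoid fill-in by using $\operatorname{diag}(G+A^T\bar WA,\,W)$, where $\bar W$ vanishes on a dense row of $A$. Partial augmentation [3] has the same form when its Schur complement is approximated by a diagonal matrix.

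Inequality (13) applies to these variants, and even to a dense $\bar W$ unrelated to $W$. Its first factor measures how well $W$ approximates the Schur complement. In this measure, separating $\bar W$ from $W$ cannot improve the order of the optimal product, although it may reduce the cost of each step.

## 4 Examples

**Every depth occurs.** Fix $q\ge1$. Let $F$ be the $2q\times2q$ block upper bidiagonal matrix with diagonal and superdiagonal blocks

$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},$$

respectively. Consider the LP

$$\min\ \mathbf 1^Tu\quad\text{subject to}\quad Fx+u=F\mathbf 1,\quad x,u\ge0 .$$

The point $x=\frac12\mathbf 1$, $u=\frac12F\mathbf 1$ and the multiplier $y=-\mathbf 1$ are strictly feasible. The optimal solutions have $u=0$ and include $x=\mathbf 1$, so $A_J=F$.

The kernel of $F$ is spanned by $e_1-e_2$. Changing fewer than $q$ nonzero entries leaves a singular diagonal block intact, whereas one change in each diagonal block makes $F$ nonsingular. By Theorem 3, $\ell=q$. With Jacobi as the inner preconditioner, Theorem 1 and Proposition 1 give the following orders on the central path.

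| Weight | $\kappa_{\rm out}$ | $\kappa_{\rm in}$ |
|---|---|---|
| any scalar weight with bounded $\kappa_{\rm out}$ | $\asymp1$ | $\gtrsim\mu^{-2}$ |
| any diagonal weight with bounded $\kappa_{\rm in}$ | $\gtrsim\mu^{-2}$ | $\asymp1$ |
| the graded weight (10) with $\alpha=1$ | $\asymp1$ | $\asymp\mu^{-2/q}$ |

**Network flows.** Let $A$ be the node–arc incidence matrix of a connected loopless graph, with the row of one root node deleted. Consider the subgraph formed by the arcs in $J$, and again use Jacobi.

Suppose that a component not containing the root has a cycle. Changing one entry on that cycle raises the rank, so $\ell=1$. Every diagonal weight then has $\kappa_{\rm out}\kappa_{\rm in}\gtrsim\mu^{-2}$.

Otherwise, the root component contributes a block of full row rank, and every other component contributes a block of full column rank. Then $\ell=\infty$, and both condition numbers can be kept bounded.

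## 5 Conclusions

For additive inner preconditioners on fixed subspaces, we have determined how much ill-conditioning the weight matrix can remove. On the central path of an LP with diagonal weights, a single depth $\ell$ governs the whole trade-off, and graded weights attain it. For QP with $G\succ0$ and more general weights, the optimal product is given by a finite formula at every iterate.

These results concern condition numbers of a fixed problem. The constants may be large, and Krylov methods can converge faster than condition numbers predict when eigenvalues cluster. The weights (10) also require the optimal support, which in practice must be estimated from the iterates. Finally, the lower bounds do not cover incomplete factorizations such as those used in [11], and we do not know whether their optimal exponents also have the form $2/\ell$.
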